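# The Exact Exponent of Privately Estimating Monotone Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a statistic is accurate on $N$ samples, and we must estimate it from $n>N$ samples with differential privacy, using it only as a black box. For monotone statistics, Brown, Linder, Majid and Singhal gave upper and lower bounds on the cost that agree up to a constant factor in the exponent. We determine the exponent. Let $\sigma=\frac1\varepsilon\ln\frac n{n-N}$. For real-valued statistics and constant failure probability, the optimal cost is $(\varepsilon/\delta)^{(1+o(1))\gamma}$ up to polylogarithmic factors. Here $\gamma=\sigma/(1-\sigma)$ for $\sigma\le 1/2$, and $\gamma=2\sigma$ for $\sigma\ge1/2$. We also determine the exponent for finite ranges, including under pure privacy. The lower bound counts queries to monotone functions, while the upper bound counts total running time and applies to arbitrary functions. Thus neither monotonicity nor unlimited computation between queries improves the exponent.

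## 1 Introduction

This paper asks how much work is needed to make an estimator differentially private (DP) [DMNS06] without inspecting it. We have query access to a function $f$ that gives good answers on $N$ records, and we hold $n$ records. Write $p=N/n$.

Subsample-and-aggregate [NRS07] evaluates $f$ on disjoint blocks. It is fast, but it needs $n\gtrsim \frac N\varepsilon\log\frac1\delta$. Brown, Linder, Majid and Singhal [BLMS26] showed that *monotone* functions allow any $p<1/4$, in time $\exp(O(\frac p\varepsilon\log\frac1\delta))\,p^{-2}\log\frac1\delta$. They also proved a query lower bound of the same exponential form.

These bounds locate the optimal cost only up to a large power. Equivalently, they locate the sample size needed for a given time budget only up to a large factor. We close the gap from both sides. The true exponent is not proportional to $p/\varepsilon$, even for small $p$, and it has a phase transition where the cost reaches $\varepsilon/\delta$.

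Define
$$
\lambda=\ln\frac1{1-p},\qquad \sigma=\frac\lambda\varepsilon,\qquad
\gamma(\sigma)=\begin{cases}\dfrac{\sigma}{1-\sigma}&\sigma\le\frac12,\\[2mm] 2\sigma&\sigma\ge\frac12,\end{cases}
\qquad \gamma_0(\sigma)=\max\{\sigma,\,2\sigma-1\}.
$$

**Table 1.** Cost of $(\varepsilon,\delta)$-DP estimation with constant failure probability $\beta$, omitting polynomial prefactors. The constants 128 and 16 are read from the proofs in [BLMS26].

| Bound | Functions | Real-valued | Range $[\kappa]$ |
|---|---|---|---|
| Time [BLMS26], $p<1/4$ | monotone | $(3/\delta)^{128p/\varepsilon}$ | $(\kappa/\beta)^{16p/\varepsilon}$ |
| Query lower bound [BLMS26] | monotone | $(\varepsilon/\delta)^{\Omega(p/\varepsilon)}$ | $\min\{\kappa,\varepsilon/\delta\}^{\Omega(p/\varepsilon)}$ |
| **Time, this paper** | arbitrary | $(\varepsilon/\delta)^{(1+o(1))\gamma}$ | $\min\{\kappa^{\gamma_0},(\varepsilon/\delta)^{\gamma}\}^{1+o(1)}$ |
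| **Query lower bound, this paper** | monotone | $(\varepsilon/\delta)^{(1-o(1))\gamma}$ | $\min\{\kappa^{\gamma_0},(\varepsilon/\delta)^{\gamma}\}^{1-o(1)}$ |

### 1.1 Our results

Our first result improves both mechanisms of [BLMS26], average-of-quantiles and median-of-quantiles. In the informal statements, the failure probability is a constant.

**Theorem 1.1 (Informal version of Theorem 3.5).** *Fix $\eta>0$. Both mechanisms below are private for every $f$ and query it only on subsamples of size $N$. Both require $n-N\ge C_\eta L/\varepsilon$.*

1. *For real-valued $f$, let $L=\ln(\varepsilon/\delta)+O_\eta(1)$. An $(\varepsilon,\delta)$-DP mechanism runs in time $O_\eta(L^3)\,e^{(1+\eta)\gamma(\sigma)L}$. If the queried values span an interval of length at most a given $\alpha$, its output is within $\alpha$ of that interval.*
2. *For $f$ with range $[\kappa]$, let $L=\ln\kappa+O_\eta(1)$. An $(\varepsilon,0)$-DP mechanism runs in time $O_\eta(L^3)\,e^{(1+\eta)\gamma_0(\sigma)L}$. Its output lies between the smallest and largest queried values.*

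Neither exponent can be lowered, even for monotone functions.

**Theorem 1.2 (Informal version of Theorem 5.2).** *Suppose an $(\varepsilon,\delta)$-DP mechanism for monotone functions with range $[\kappa]$ recovers the value of every such function that is essentially constant on $N$ or more samples. Then, up to factors polylogarithmic in $\min\{\kappa,\varepsilon/\delta\}$, its expected query complexity is at least*
$$\min\bigl\{\kappa^{\gamma_0(\sigma)},\ (\varepsilon/\delta)^{\gamma(\sigma)}\bigr\}^{1-o(1)}.$$

Corollary 5.5 combines the two theorems. In terms of samples, time $\mathrm{poly}(L)\,e^{(1+\eta)t}$ suffices for real-valued statistics once
$$
n\ \ge\ N\Bigl(1+\frac{L+\min\{t,L\}}{\varepsilon t}\Bigr)+O_\eta(L/\varepsilon)
$$
(Corollary 4.1).

The results have three limitations. The exact exponents are for replacement of one record, the neighbor relation of [BLMS26]. The upper bounds hold for every small failure probability $\beta$, but we prove them sharp only when $\log(1/\beta)$ is of lower order than $L$. Finally, the constants that depend on $\eta$ are large.

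### 1.2 Our techniques

**An online hitting number.** Steinke and Steinke [SS26] evaluate $f$ on a covering design. They score a candidate answer by the number of records that must be deleted to eliminate all dissenting evaluations. This score has sensitivity one, but computing it is a hitting set problem.

We replace it by the value of a game. Records arrive in small batches. In each batch one player deletes records, and the other then extends a subsample while avoiding the deleted records. The value of the game still has sensitivity one, and dynamic programming computes it. Moreover, the game tree that withstands $K$ deletions has size only about $e^{\lambda K}$.

**Selection without constant-factor loss.** We release a candidate of score $D$ with probability about $e^{-\varepsilon D}$, truncating small probabilities to zero. There are two natural places to truncate.

- Truncating at $D=K/2$ leaves one candidate and requires $e^{-\varepsilon K/2}\lesssim\delta/\varepsilon$.
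- Truncating at $D=K$ leaves up to $e^{\lambda K}$ candidates and requires $e^{(\lambda-\varepsilon)K}\lesssim\delta/\varepsilon$.

These give the two branches of $\gamma$. For pure privacy we do not truncate. Instead we prove a list-size bound for the game, which gives $\gamma_0$.

**A tree of datasets.** Group privacy says nothing about datasets at distance beyond $\frac1\varepsilon\ln\frac\varepsilon\delta$. To reach further, we arrange neighboring datasets in a tree whose branching repeatedly dilutes the additive errors $\delta$. The hard function returns the first leaf whose dataset contains the query, so it is automatically monotone. Branching creates ambiguity between leaves, but a query exposes it only by avoiding the changes along *two* paths. Balancing these effects gives the same two exponents.

### 1.3 Related work

**Black-box evaluation.** Fang, Dong and Yi [FDY22] treated monotone functions with additive sample overhead. Linder, Raskhodnikova, Smith and Steinke [LRSS25] extended this to arbitrary functions, and Afzali, Ashtiani and Smith [AAS26] to vector-valued ones. These methods examine all large subsets of the data.

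The closest works are [BLMS26] and [SS26]. The latter gives upper and lower query bounds of the form $\binom n\tau/\binom{n-N}\tau$ for arbitrary functions. The values of $\tau$ in its two bounds differ, and it gives no efficient aggregation procedure. Efficient algorithms for arbitrary functions are raised as a goal in [BLMS26].

**Ideas we borrow.** The deletion score comes from [FDY22, SS26]. Assembling large coverings from small ones is classical [GKP95, NSS95]. Releasing a label with a probability determined by its count is standard in partition selection [KKMN09, DVGM22]. Finding an interior point by first choosing a scale follows [BNS13, BNSV15].

Our lower bound extends the packing method [HT10]. Offsetting privacy loss by repeated branching also appears in [CLNSS24], for continual observation. We hide records in a large universe and handle adaptive queries as in [BLMS26], who credit the latter technique to Lange, Linder, Raskhodnikova and Vasilyan.

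## 2 Preliminaries

A dataset is a tuple $Z\in\mathcal Z^n$, and neighbors differ in one entry. For $S\subseteq[n]$, we write $Z_S$ for the corresponding subtuple. A function on tuples is *monotone* if passing to a subtuple never increases it. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(Z)\in O]\le e^\varepsilon\Pr[\mathcal M(Z')\in O]+\delta$$
for all neighbors $Z,Z'$ and all events $O$. Privacy parameters add under adaptive composition.

Throughout, $1\le N<n$ and $\varepsilon\in(0,1]$. As in [BLMS26], forming a subsample and evaluating $f$ on it costs one unit of time. So do elementary operations on real numbers and random draws.

**Fact 2.1 (Exponential mechanism [MT07]).** Given at most $J$ losses of sensitivity one, an $(\varepsilon,0)$-DP mechanism selects one within $\frac2\varepsilon\ln\frac J\beta$ of the minimum with probability at least $1-\beta$.

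**Fact 2.2 (Subsampling [BBG18]).** Running an $(\varepsilon_0,\delta_0)$-DP mechanism on $\rho n$ records drawn uniformly without replacement is $(\ln(1+\rho(e^{\varepsilon_0}-1)),\ \rho\delta_0)$-DP.

**Fact 2.3 (Binomial median [KB80]).** $\Pr[\mathrm{Bin}(m,q)\ge\lfloor qm\rfloor]\ge1/2$.

Both exponents are increasing, and both $\gamma(\sigma)/\sigma^2$ and $\gamma_0(\sigma)/\sigma^2$ are nonincreasing. For $\bar\gamma\in\{\gamma,\gamma_0\}$ and $u\ge1$, we have
$$
\sigma\le\gamma_0(\sigma)\le\gamma(\sigma)\le2\sigma,\qquad \bar\gamma(u\sigma)\le u^2\,\bar\gamma(\sigma).\tag{1}
$$

## 3 Framework for privately evaluating arbitrary functions

We first construct the subsamples and the score. We then give a private selection rule for this score, and use it to build the two mechanisms.

### 3.1 Blocking numbers

**Lemma 3.1 (Design).** *For every $\xi\in(0,1/100]$ there is $C_1\ge1$ with the following property. Let $K\ge C_1$ be an integer with $n-N\ge C_1K$, and put*
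$$H=C_1\min\{K,1/p\}\,e^{\xi\lambda K},\qquad B=He^{\lambda K}.$$
*There are an indexed family $\mathcal F$ of at most $B$ subsets of $[n]$, each of size $N$, and a function $b:2^{\mathcal F}\to[0,K]$ such that:*

1. *The function $b$ is monotone and subadditive, with $b(\emptyset)=0$ and $b(\mathcal F)=K$.*
2. *For every $j\in[n]$, we have $b(\{S:j\in S\})\le1$.*
3. *Given any labeling of $\mathcal F$, let $D_y=b(\{S: S\text{ is not labeled }y\})$. For $K/2\le D<K$, at most $He^{\lambda(2D-K)}$ labels satisfy $D_y\le D$.*
4. *In time $O_\xi(B\log 2B)$ one can construct $\mathcal F$, evaluate $b$ on a subfamily, or compute $D_y$ for all labels that occur.*

*Proof.* If $pK\le1$, take $K$ disjoint sets of size $N$ and let $b$ be cardinality. All four properties are immediate. Assume from now on that $pK>1$. We describe a general construction and then choose its parameters.

**The tree.** Form disjoint *blocks* of indices. Arrange them into $G$ *groups*, each consisting of $r$ *batches* of $m$ blocks. For $0\le k\le m$, let $\mathcal C_k$ be a family of subsets of $[m]$ such that every $k$-subset of $[m]$ is disjoint from some member. For a parameter $\mu>0$, put
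$$V=\sum_{k=0}^m|\mathcal C_k|e^{-\mu k}\ge1,\qquad h=\lceil K/G\rceil-1 .$$

Each group has a tree of depth $r$ whose root has *budget* $h$. A non-leaf node with budget $x$ has a child $(k,A)$ for every $0\le k\le\min\{x,m\}$ and every $A\in\mathcal C_k$. This child has budget $x-k$, and it selects the blocks $A$ of the next batch. Each tree has at most
$$\sum_{k_1+\dots+k_r\le h}\ \prod_i|\mathcal C_{k_i}|\le V^re^{\mu h}\tag{2}$$
leaves.

Our parameters will ensure that the blocks selected along any root-to-leaf path contain at least $N$ indices. The leaf contributes the first $N$ of them as a member of $\mathcal F$.

For a set $W$ of leaves, define the *blocking number* $b_W(v)$ of a node $v$ as follows. At a leaf it is $\infty$ if $v\in W$, and $0$ otherwise. At any other node,
$$
b_W(v)=\min_{R\subseteq[m]}\Bigl(|R|+\max\{b_W(u):u=(k,A)\text{ is a child of }v,\ A\cap R=\emptyset\}\Bigr),
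$$
where the empty maximum is $0$.

**Claim 3.2.** *The map $W\mapsto b_W(v)$ is monotone and subadditive. It is $0$ if $W$ contains no leaf below $v$. It is at least $x+1$ if $v$ has budget $x$ and $W$ contains all leaves below $v$.*

*Proof.* Use induction from the leaves. Monotonicity and the zero case are clear.

For subadditivity, let $R$ and $R'$ be optimal for $W$ and $W'$, and use $R\cup R'$ for $W\cup W'$. A child that avoids the union avoids both sets, so the inductive hypothesis gives the bound.

For the last statement, consider any $R$. If $|R|>x$, there is nothing to prove. Otherwise some child $(|R|,A)$ avoids $R$, and its value is at least $x-|R|+1$. ∎

Fix a labeling, and let $W_y$ be the set of leaves not labeled $y$. Let $M(v,d)$ be the number of labels $y$ with $b_{W_y}(v)\le d$.

**Claim 3.3 (List size).** *Let $v$ have height $i$ and budget $x$, and let $0\le d\le x$ be an integer. If $2d\le x$, then $M(v,d)\le1$. If $2d-x\ge-m$, then*
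$$M(v,d)\le V^ie^{\mu(m+2d-x)}.$$

*Proof.* For $y\ne y'$, the union $W_y\cup W_{y'}$ contains every leaf. By Claim 3.2, $b_{W_y}(v)+b_{W_{y'}}(v)\ge x+1$. This proves the first statement, and hence the second when $2d\le x$. The second also holds at a leaf, where $M(v,d)\le1$.

Now let $i\ge1$ and $2d>x$. Take a label counted by $M(v,d)$, and let $R$ be an optimal set for it, with $k=|R|\le d$. Some child $(k,A)$ avoids $R$, and the label is counted by $M((k,A),d-k)$.

The inductive hypothesis applies to that child, because $d-k\le x-k$ and $2(d-k)-(x-k)=2d-x-k\ge-m$. Therefore
$$M(v,d)\le\sum_k|\mathcal C_k|\,V^{i-1}e^{\mu(m+2d-x-k)}\le V^ie^{\mu(m+2d-x)}.\qquad∎$$

**The four properties.** Define
$$b(W)=\sum_{g=1}^G\min\{K/G,\ b_W(\mathrm{root}_g)\},\qquad H_0=G(r+1)V^re^{\mu(m+1)}.$$
We will choose $m=O_\xi(1)$ and ensure that
$$
\mu\le(1+\xi/2)\lambda G,\qquad H_0\le C_1\min\{K,1/p\}\,e^{\xi\lambda K/2}.\tag{3}
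$$

Property 1 follows from Claim 3.2 and $h+1\ge K/G$.

For Property 2, at most one group contains $j$. In its tree, let $R$ consist of the block containing $j$ at that block's batch, and let $R=\emptyset$ at all other batches.

For Property 3, suppose $D_y\le D<K$. Then in some group, $b_{W_y}(\mathrm{root})\le d:=\lfloor D/G\rfloor\le h$. Also $2d-h\le(2D-K)/G+1$. By Claim 3.3 and (3), the number of such labels is at most
$$H_0e^{\mu(2D-K)/G}\le He^{\lambda(2D-K)}.$$

For the size bound and Property 4, (2) and (3) give $(r+1)|\mathcal F|\le B$. At each node, store the values $b_{W_y}(v)$ for the labels that occur below it, together with one common value for all other labels. This takes $O((r+1)|\mathcal F|)$ entries. Each entry is computed from $O_\xi(1)$ lookups in the sorted lists of the children. A single evaluation of $b$ uses the same recursion with one entry per node.

It remains to choose the parameters. Put $\lambda_0=20/\xi$.

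**Parameters for $\lambda>\lambda_0$.** Take
$$G=m=1,\qquad \mathcal C_0=\{\{1\}\},\qquad \mathcal C_1=\{\emptyset\},\qquad \mu=\lambda,\qquad r=\lceil2Ke^\lambda\rceil.$$
Partition $[n]$ into $r$ blocks, possibly empty, each of size at most $n/r+1$. A leaf omits fewer than $K$ blocks. It therefore omits at most $(n-N)/2+K\le n-N$ indices, provided $C_1\ge2$.

Here $V^r=(1+e^{-\lambda})^r\le e^{3K}$ and $r+1\le e^{2K+\lambda}$. Thus $H_0\le e^{5K+3\lambda}\le e^{\xi\lambda K/2}$, provided $K\ge12/\xi$. This proves (3).

**Parameters for $\lambda\le\lambda_0$.** Put
$$\zeta=\frac{\xi e^{-\lambda_0}}{50},\qquad G=\max\{1,\lfloor\zeta/p\rfloor\},\qquad q=\frac{pG}{1-3\zeta},\qquad\mu=\ln\frac1{1-q}.$$
Then $G\le1/p<K$, $pG\ge\zeta/2$ and $q<1$. We bound $\mu$ in two cases.

- If $G\ge2$, then $pG\le\zeta$, so $\mu\le\frac q{1-q}\le\frac{pG}{1-4\zeta}$.
- If $G=1$, then $\mu-\lambda\le\frac{q-p}{1-q}=\frac{3\zeta p}{1-p-3\zeta}\le\frac{\xi p}{10}$.

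Since $p\le\lambda$, the first part of (3) holds in both cases. Also $\mu=O_\xi(1)$.

Fix an integer $m\ge2/\zeta^2$ with $2\ln(12m^2)/(\zeta^2m)\le\xi/2$. To build $\mathcal C_k$, draw $\lceil2me^{\mu k}\rceil$ random subsets of $[m]$, including each element independently with probability $q$. Discard those of size less than $\lfloor q(m-k)\rfloor$.

By Fact 2.3, each draw is kept and avoids a given $k$-set with probability at least $e^{-\mu k}/2$. The construction therefore fails with probability at most $2^me^{-m}<1$. So suitable families exist, and exhaustive search finds them in time $O_\xi(1)$. They satisfy $V\le3m(m+1)\le6m^2$.

Take $r=\lceil K/(G\zeta m)\rceil$, so that $r\le1+2\lambda K/(\zeta^2m)$. Then
$$(r+1)V^r\le(12m^2)^r\le12m^2e^{\xi\lambda K/2},$$
which proves the second part of (3).

The total number of blocks is $Gmr\le K(1/\zeta+m)$, which is at most $\zeta n$ when $C_1$ is large. Give each block $\lfloor n/(Gmr)\rfloor\ge(1-\zeta)n/(Gmr)$ indices. Since $h\le\zeta mr$ and $qm\ge1/\zeta$, a leaf selects at least $q(mr-h)-r\ge(1-2\zeta)qmr$ blocks. These contain at least $(1-3\zeta)qn/G=N$ indices, as required. ∎

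Properties 1 and 2 have the following consequence. For any predicate $\phi$, the quantity $b(\{S:\phi(Z_S)\})$ has sensitivity one in $Z$. Indeed, changing entry $j$ alters this subfamily only within $\{S:j\in S\}$. We abbreviate such quantities as $b(f\le y)$, $b(f\in I)$, and so on.

### 3.2 Selecting a label

Fix the objects of Lemma 3.1. Let $g:\mathcal Z^N\to\mathcal Y$, where $\mathcal Y$ is an interval of integers, and label each $S\in\mathcal F$ by $g(Z_S)$. Then:

- each $D_y$ has sensitivity one;
- $D_y=K$ if $y$ does not occur;
- $D_y+D_{y'}\ge K$ whenever $y\ne y'$.

**Lemma 3.4 (Selection).** *Let $s\ge0$ and $\beta\in(0,1/2]$. Put $\Gamma=e^{\varepsilon s}/\beta$ and $E=\ln(4\Gamma^2/\xi)$. Suppose one of the following holds.*

**(A)** *We have $\delta=\varepsilon e^{-\Lambda}$ with $\Lambda\ge0$, and*
$$\varepsilon K\ge\Lambda+\min\{\Lambda,\ln|\mathcal F|\}+2E.$$

**(B)** *We have $\delta=0$, $|\mathcal Y|\le\kappa$, $\varepsilon K\ge1$, and*
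$$\varepsilon K\ge\max\{1,2-\varepsilon/\lambda\}\ln\kappa+\min\{2,\varepsilon/\lambda\}\ln H+2\ln(\varepsilon K)+2E.$$

*Then there is a $((1+3\xi)\varepsilon,\delta)$-DP mechanism with outputs in $\mathcal Y\cup\{\bot\}$ and running time $O_\xi(B\log2B)$. Whenever $\min_yD_y\le s$, it returns a minimizer of $D_y$ with probability at least $1-2\beta$.*

*Proof.* For $D\ge0$, let $\psi(D)=1/(1+e^{\varepsilon D}/\Gamma)$. Both $\ln\psi$ and $\ln(1-\psi)$ are $\varepsilon$-Lipschitz, and
$$\psi(D)\le\Gamma e^{-\varepsilon D},\qquad \psi(s)\ge1-\beta,\qquad 1-\psi(D)\ge\frac1{2\Gamma}.$$
For a cutoff $\theta\ge0$, the mechanism outputs $y$ with probability
$$w_y=\max\{\psi(D_y)-\theta,\,0\},$$
and outputs $\bot$ with the remaining probability. All absent labels have the same weight, so sampling takes the stated time.

Let $y^*$ minimize $D_y$, and let $\Sigma=\sum_{y\ne y^*}w_y$. Every $y\ne y^*$ has $D_y\ge K/2$. We choose $\theta$ so that, on every dataset,
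$$
\theta\le\beta,\qquad 4\varepsilon\theta\cdot|\{y:w_y>0\}|\le\delta,\qquad \Sigma\le\frac\xi{2\Gamma}.\tag{4}
$$
The last inequality shows that the weights sum to at most one. The first gives the accuracy guarantee.

**Choosing the cutoff.** We use $\Gamma e^{-E}=\xi/(4\Gamma)\le\beta/4$ throughout.

In case (A) with $\ln|\mathcal F|\ge\Lambda$, take $\theta=\psi(K/2)\le\Gamma e^{-\Lambda-E}$. Only $y^*$ can have positive weight, and (4) follows.

In case (A) with $\ln|\mathcal F|<\Lambda$, take $\theta=\psi(K)$. At most $|\mathcal F|$ labels have positive weight, and $|\mathcal F|\theta\le\Gamma e^{-\Lambda-2E}$. Also $\varepsilon K/2\ge\ln|\mathcal F|+E$, so $\Sigma\le|\mathcal F|\Gamma e^{-\varepsilon K/2}\le\Gamma e^{-E}$.

In case (B), take $\theta=0$ and put $a=\min\{1,\varepsilon/(2\lambda)\}$. For $K/2\le D<K$, Property 3 bounds the number of labels with $D_y\le D$ by
$$\min\{\kappa,He^{\lambda(2D-K)}\}\le\kappa^{1-a}H^ae^{\varepsilon(D-K/2)}.$$
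Hence
$$
\begin{aligned}
\sum_{y\ne y^*}e^{-\varepsilon D_y}&=\int_{K/2}^\infty\varepsilon e^{-\varepsilon D}\,|\{y\ne y^*:D_y\le D\}|\,dD\\
&\le\frac{\varepsilon K}2\,\kappa^{1-a}H^ae^{-\varepsilon K/2}+\kappa e^{-\varepsilon K}\ \le\ 2e^{-E}.
\end{aligned}
$$
Thus $\Sigma\le2\Gamma e^{-E}=\xi/(2\Gamma)$.

**Privacy.** Let primes denote values on a neighboring dataset. If $w_y>0$, then
$$w_y=\psi(D_y)-\theta\le e^\varepsilon(w'_y+\theta)-\theta\le e^\varepsilon w'_y+2\varepsilon\theta.$$
By (4), every $O\subseteq\mathcal Y$ therefore satisfies
$$\sum_{y\in O}w_y\le e^\varepsilon\sum_{y\in O}w'_y+\delta/2.\tag{5}$$

It remains to treat $\bot$. Put $\bar w=1-w_{y^*}=\min\{1,\,1-\psi(D_{y^*})+\theta\}$. Define $\bar w'$ and $\Sigma'$ using the same label $y^*$. Then $\bar w'\le e^\varepsilon\bar w$. Moreover, (4) gives $\Sigma\le\xi\bar w$, and (5) gives $\Sigma'\ge e^{-\varepsilon}\Sigma-\delta/2$. Consequently
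$$
\begin{aligned}
\bar w'-\Sigma'&\le e^\varepsilon(\bar w-\Sigma)+(e^\varepsilon-e^{-\varepsilon})\Sigma+\delta/2\\
&\le e^\varepsilon\Bigl(1+\frac{2\varepsilon\xi}{1-\xi}\Bigr)(\bar w-\Sigma)+\delta/2\\
&\le e^{(1+3\xi)\varepsilon}(\bar w-\Sigma)+\delta/2 .
\end{aligned}
$$
The differences $\bar w-\Sigma$ and $\bar w'-\Sigma'$ are the two probabilities of $\bot$. This bound and (5) hold for every ordered pair of neighbors, so together they prove privacy. ∎

### 3.3 The mechanisms

**Theorem 3.5 (Main theorem).** *For every $\eta\in(0,1)$ there is $C$ such that the following holds for all $\varepsilon\in(0,1]$ and $\beta\in(0,1/3]$. Consider one of two settings.*

**(a)** *The function $f$ is real-valued, $\alpha>0$ and $\delta\in(0,\varepsilon]$. Put $L=\ln(\varepsilon/\delta)+C\ln(1/\beta)$ and $\bar\gamma=\gamma$.*

**(b)** *The function $f$ has range $[\kappa]$, and $\delta=0$. Put $L=\ln\kappa+C\ln(1/\beta)$ and $\bar\gamma=\gamma_0$.*

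*If $n-N\ge CL/\varepsilon$, there is a mechanism that is $(\varepsilon,\delta)$-DP for every such $f$. Its query complexity and running time are at most*
$$T=CL^3\exp\bigl((1+\eta)\,\bar\gamma(\sigma)\,L\bigr).$$
*It queries only subtuples $Z_S$ with $|S|=N$, and the sets $S$ are chosen independently of $Z$ and $f$.*

*Let $f_{\min}$ and $f_{\max}$ be the extreme query answers. Conditional on the chosen sets, the following holds with probability at least $1-\beta$.*

- *In (a), if $f_{\max}-f_{\min}\le\alpha$, the output lies in $[f_{\min}-\alpha,\ f_{\max}+\alpha]$.*
- *In (b), the output lies in $[f_{\min},f_{\max}]$.*

*Proof.* Let $\xi\le1/100$ be a sufficiently small absolute multiple of $\eta$, and let $C$ be large in terms of $\xi$. We first assume $\max\{p,\varepsilon\}\ge\xi/4$, and in this case we use only $n-N\ge CL/(2\varepsilon)$. The assumption is removed at the end.

Put
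$$
c=\frac{\bar\gamma(\sigma)}\sigma\in[1,2],\qquad K=\Bigl\lceil\frac{(1+30\xi)cL}\varepsilon\Bigr\rceil,\qquad \varepsilon_1=\frac\varepsilon{1+5\xi},
$$
$$
J=4+\lceil2L\rceil,\qquad s=\frac2{\xi\varepsilon_1}\ln\frac{4J}\beta .
$$
Construct $\mathcal F$ by Lemma 3.1, and query $f(Z_S)$ for every $S\in\mathcal F$. We use two subroutines.

- **EM** is the exponential mechanism with privacy parameter $\xi\varepsilon_1$. On at most $J$ options, it is within $s$ of optimal except with probability $\beta/4$.
- **Select** is Lemma 3.4 with $(\varepsilon_1,\beta/4,6s)$ in place of $(\varepsilon,\beta,s)$. If it returns $\bot$, so does the whole mechanism.

A partition of the range into cells labels each $S$ by the cell containing $f(Z_S)$. The *score* of the partition is $\min_Ib(f\notin I)$, taken over its cells $I$. It has sensitivity one.

> **Algorithm 1 (setting (a)).**
> 1. For $j\in\{0,1\}$, let $d_j$ be the score of the partition into cells $[i\alpha,(i+2)\alpha)$ with $i\equiv j\pmod 2$.
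> 2. Choose $j$ by EM with loss $d_j$.
> 3. Run Select on partition $j$, and output the midpoint of the selected cell.

> **Algorithm 2 (setting (b)).**
> 1. For $0\le\ell\le\lceil\log_2\kappa\rceil$, let $d_\ell$ be the score of the partition of $[\kappa]$ into the nonempty cells $(i2^\ell,(i+1)2^\ell]\cap[\kappa]$. Put $d_{-1}=\infty$.
> 2. Choose $\ell$ by EM with loss $\max\{d_\ell-5s,\ 5s-d_{\ell-1}\}$.
> 3. Run Select on partition $\ell$ to obtain a cell $I$. If $\ell=0$, output its element.
> 4. Otherwise $I$ is a union of at most two cells of level $\ell-1$. Output one of their endpoints, chosen by EM with loss $-\min\{b(f\le y),\,b(f\ge y)\}$.

**The hypotheses of Lemma 3.4.** Let $x=\varepsilon K/L$. Then
$$(1+30\xi)c\le x\le(1+31\xi)c\le3,\qquad \varepsilon_1K\ge(x-15\xi)L.$$
Our assumption gives $\min\{K,1/p\}\le12L/\xi$. Both $E$ and $\varepsilon s$ are $O_\xi(\ln L+\ln(1/\beta))$. Since $L\ge C\ln(1/\beta)$, taking $C$ large ensures
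$$
2E\le\xi L,\qquad 2\ln(\varepsilon_1K)\le\xi L,\qquad 10s\le K,\qquad \ln H\le\xi L+\xi\lambda K.
$$

In setting (a), take $\Lambda=\ln(\varepsilon/\delta)$, so that $\varepsilon_1e^{-\Lambda}\le\delta$. Condition (A) holds in each of the following two cases.

- If $\sigma\ge1/2$, its right side is at most $(2+\xi)L$, while $x\ge2+60\xi$.
- If $\sigma<1/2$, then $\ln|\mathcal F|\le(\sigma x+3\xi)L$. Its right side is then at most $(1+\sigma x+4\xi)L$, while $(1-\sigma)x\ge1+30\xi$.

In setting (b), we have
$$\max\{1,2-\varepsilon_1/\lambda\}\le c+5\xi,\qquad \min\{2,\varepsilon_1/\lambda\}\ln H\le2\xi L+\xi\varepsilon_1K\le5\xi L.$$
So the right side of (B) is at most $(c+12\xi)L\le(x-15\xi)L$, and (B) holds.

**Privacy and running time.** Each algorithm calls Select once and EM at most twice. The privacy parameters add up to at most $((1+5\xi)\varepsilon_1,\delta)=(\varepsilon,\delta)$.

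Each algorithm processes $O(L)$ labelings, and
$$B\le O_\xi(L)\exp\bigl((1+\xi)(1+31\xi)\bar\gamma(\sigma)L\bigr).$$
The running time is therefore $O_\xi(LB\log2B)\le O_\xi(L^3)\exp((1+O(\xi))\bar\gamma(\sigma)L)$.

**Accuracy.** Except with probability $\beta$, every subroutine call meets its guarantee. We assume this from now on.

In (a), suppose $f_{\max}-f_{\min}\le\alpha$. Then all answers lie in the cell with $i=\lfloor f_{\min}/\alpha\rfloor$, so $\min_jd_j=0$. EM picks a partition of score at most $s$, and Select returns a cell $I$ with $b(f\notin I)\le s<K$. Hence $I$ contains a query answer, and its midpoint is within $\alpha$ of that answer.

In (b), the top level has score $0$. The least $\ell$ with $d_\ell\le5s$ therefore exists and has loss at most $0$. So the chosen level satisfies $d_\ell\le6s$ and $d_{\ell-1}\ge4s$. By subadditivity, the selected cell satisfies $b(f\in I)\ge K-6s\ge4s$. If $\ell=0$, its element is a query answer.

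If $\ell>0$, some subcell $I'=\{a,\dots,a'\}$ has $b(f\in I')\ge2s$. Since $b(f\notin I')\ge d_{\ell-1}\ge4s$, either $b(f<a)\ge2s$ or $b(f>a')\ge2s$. Hence $a$ or $a'$ has loss at most $-2s$, and the output $y$ has negative loss. Both $b(f\le y)$ and $b(f\ge y)$ are then positive, so $f_{\min}\le y\le f_{\max}$.

**Removing the assumption.** Suppose $w=\max\{p,\varepsilon\}<\xi/4$. Draw $n'=\lceil nw/\xi\rceil$ records without replacement. Since $nw\ge1$, the sampling rate $\rho=n'/n$ lies in $[w/\xi,\,2w/\xi]$. Run the mechanism above on these records, with
$$\varepsilon'=\ln(1+\varepsilon/\rho),\qquad \delta'=\delta\varepsilon'/\varepsilon.$$
This leaves $L$ unchanged. By Fact 2.2, the result is $(\varepsilon,\delta)$-DP.

We have $p'=N/n'=p/\rho\le\xi$ and $(1-\xi)\varepsilon/\rho\le\varepsilon'\le\xi$. It follows that
$$\max\{p',\varepsilon'\}\ge\xi/4,\qquad (n'-N)\varepsilon'\ge(1-\xi)^2n\varepsilon\ge CL/2,$$
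so the case already proved applies. Finally,
$$\sigma'\le\frac{p'}{(1-\xi)\varepsilon'}\le\frac\sigma{(1-\xi)^2}.$$
By (1), the exponent grows by a factor of at most $1+O(\xi)$. ∎

**Remark 3.6.** Average-of-quantiles never fails when the answers lie within $\alpha$ of each other. To obtain the same guarantee, run (a) with $\delta/2$ in place of $\delta$ and with $\beta=\delta/8$. Whenever $f_{\max}-f_{\min}\le\alpha$, replace an inaccurate output by $f_{\min}$. This moves each output distribution by at most $\beta$ in total variation, so the mechanism remains $(\varepsilon,\delta)$-DP.

## 4 Application to statistical estimation

The main sample bound of [BLMS26] assumes that, for some function $N_0$ and some $\nu\in\mathbb R$,
$$
\Pr_{X\sim\mathcal D^m}\bigl[\,|f(X)/m-\nu|\ge\alpha\,\bigr]\le\beta'\quad\text{whenever}\quad m\ge N_0(\alpha)+\alpha^{-2}\ln(1/\beta').\tag{6}
$$
We use the same assumption, without monotonicity.

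**Corollary 4.1.** *Take the parameters of Theorem 3.5(a). For $t>0$, put $T=CL^3e^{(1+\eta)t}$ and $N=\lceil N_0(\alpha)+\alpha^{-2}\ln(T/\beta)\rceil$. Suppose*
$$n\ge N\Bigl(1+\frac{L+\min\{t,L\}}{\varepsilon t}\Bigr)+\frac{CL}\varepsilon .$$
*Then some mechanism runs in time $T$ and is $(\varepsilon,\delta)$-DP for every $f$. If (6) holds and $Z\sim\mathcal D^n$, its output is within $3\alpha$ of $\nu$ with probability at least $1-2\beta$.*

*Proof.* Since $\lambda\le N/(n-N)$, we have $\sigma\le t/(L+\min\{t,L\})$, and hence $\gamma(\sigma)L\le t$. Apply Theorem 3.5(a) to $f/N$ with width $2\alpha$. Each queried subtuple has law $\mathcal D^N$. By a union bound, all answers are within $\alpha$ of $\nu$ except with probability $\beta$. ∎

## 5 A matching query lower bound for monotone statistics

In this section the data universe is $\mathbb N$. The mechanism may query arbitrary tuples, and may do so adaptively. We use a variant of the weak accuracy requirement of [BLMS26].

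**Definition 5.1.** A mechanism on $n$ records is *$N$-accurate* for a class of functions if there is $\zeta>0$ with the following property. Whenever a function $f$ in the class, a distribution $\mathcal D$ and a value $\nu$ satisfy $\Pr_{X\sim\mathcal D^m}[f(X)\ne\nu]\le\zeta$ for all $N\le m\le n$, we have
$$\Pr_{Z\sim\mathcal D^n}\bigl[\,|\mathcal M^f(Z)-\nu|<1/2\,\bigr]\ge2/3.$$

**Theorem 5.2 (Lower bound).** *Let $\delta\ge0$ and $\Lambda=\ln(\varepsilon/\delta)$, with $\Lambda=\infty$ if $\delta=0$. Suppose $L=\min\{\ln\kappa,\Lambda\}\ge10$, and put*
$$t=\min\{\gamma_0(\sigma)\ln\kappa,\ \gamma(\sigma)\Lambda\}.$$
*Suppose $\mathcal M$ is $(\varepsilon,\delta)$-DP and $N$-accurate for the monotone functions with range $[\kappa]$. Suppose also that it makes at most $Q$ queries in expectation on every such function and every dataset. Then*
$$Q\ge e^t\,L^{-O(1+\sigma)},$$
*where the implied constant is absolute.*

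*Proof.* Round the output of $\mathcal M$ to the nearest integer. Put
$$u=t/\gamma_0(\sigma),\qquad K=\lfloor(u-3)/\varepsilon\rfloor,\qquad \omega=8K\delta.$$
By (1), $L\le u\le\min\{2L,\ln\kappa\}$. Also $u-4\le\varepsilon K\le u-3$ and $\omega\le16Le^{-\Lambda}\le1$.

**The tree.** Let $\ell_0$ be the least power of two that is at least $8e^{\varepsilon K}$. For $1\le i\le K$, let $\ell_i$ be the least power of two that is at least $\max\{1,\omega e^{\varepsilon(K-i)}\}$. Then
$$\kappa-2\ge16e^{u-3}\ge\ell_0\ge\ell_1\ge\dots\ge\ell_K=1.$$
Take a tree of depth $K$ in which each node at depth $i<K$ has $\ell_i/\ell_{i+1}$ children. A node at depth $i$ then has $\ell_i$ leaves below it. Number the leaves $2,\dots,\ell_0+1$.

**The datasets.** Create $n$ initial records, one *token* for each non-root node, and a pool of $M$ further records. Give all of these distinct, uniformly random names in $[U]$. We will let $U\to\infty$ and then $M\to\infty$.

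Independently, give each non-root node $v$ a uniform position $a(v)\in[n]$. The dataset at the root consists of the initial records. The dataset $X^v$ is obtained from its parent's dataset by overwriting position $a(v)$ with the token of $v$. Parent and child are therefore neighbors.

**The function.** Identify a query $J$ with its set of distinct entries. Define
$$
f(J)=\begin{cases}1&\text{if }|J|<N,\\ \min\{y:\ y\text{ is a leaf and }J\subseteq X^y\}&\text{if }|J|\ge N\text{ and such a leaf exists},\\ \kappa&\text{otherwise.}\end{cases}
$$
Enlarging $J$ can only remove leaves from the minimum, so $f$ is monotone.

The following two claims are proved below. Let $y$ be a uniformly random leaf.

**Claim 5.3.** *For every choice of names and positions, $\Pr[\mathcal M^f(X^y)=y]\le1/4$.*

**Claim 5.4.** *There is $\pi\le e^{-t}L^{O(1+\sigma)}$ with the following property. Fix a leaf $y$ and a set $I\subseteq[n]$ with $|I|\ge N$. Over the random positions, the probability that $X^y_I\subseteq X^{y'}$ for some leaf $y'\ne y$ is at most $\pi$.*

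Let $Y$ consist of the entries of $X^y$ together with the pool. Define $f_1(J)$ to be $1$ if $|J|<N$, to be $y$ if $|J|\ge N$ and $J\subseteq Y$, and to be $\kappa$ otherwise. Define $f_0$ in the same way, with $X^y$ in place of $Y$. Both functions are monotone.

Given $(y,Y)$, the dataset $X^y$ is a uniform tuple of $n$ distinct elements of $Y$. Its law is thus within $n^2/M$ in total variation of $n$ independent uniform draws from $Y$. On $m$ such draws, with $N\le m\le n$, the function $f_1$ equals $y$ except with probability $n^2/M$. For large $M$, accuracy gives
$$\Pr[\mathcal M^{f_1}(X^y)=y]\ge2/3-n^2/M.\tag{7}$$

Now run $\mathcal M$ on $X^y$ with each of the oracles $f_0$, $f_1$ and $f$, using the same coins. The three runs coincide unless the oracles disagree on some query of the $f_0$-run. That run is determined by $y$, $X^y$ and the coins, so we condition on these.

Because the names are random, the positions remain independent and uniform under this conditioning. The names of the records outside $X^y$ remain uniform among the unused names. Each query $J$ of the $f_0$-run falls under one of three cases.

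- If $|J|<N$, the three oracles agree.
- If $|J|\ge N$ and $J\subseteq X^y$, then $f_1(J)=f_0(J)=y$. By Claim 5.4, $f(J)\ne y$ with probability at most $\pi$.
- Otherwise, fix an entry of $J$ outside $X^y$. The oracles agree unless this entry is the name of one of our records, which has probability $o(1)$ as $U\to\infty$.

Taking a union bound and then expectations, the runs differ with probability at most $Q(\pi+o(1))$. Combining this with (7) and Claim 5.3 and passing to the limit gives $2/3\le1/4+Q\pi$. Hence $Q\ge5/(12\pi)$. ∎

*Proof of Claim 5.3.* Let $v_i$ be the ancestor of $y$ at depth $i$. Let $P_i$ be the probability that $\mathcal M^f(X^{v_i})$ is a leaf below $v_i$.

Fix $v_{i-1}$. For each child, apply privacy to the event that the output is a leaf below that child. Averaging over the $\ell_{i-1}/\ell_i$ children, and then over $v_{i-1}$, gives
$$P_i\le e^\varepsilon\frac{\ell_i}{\ell_{i-1}}P_{i-1}+\delta.$$
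Dividing by $\ell_i$ and iterating yields
$$P_K\le\frac{e^{\varepsilon K}}{\ell_0}+\sum_{i=1}^K\frac{\delta e^{\varepsilon(K-i)}}{\ell_i}\le\frac18+\frac18.\qquad∎$$

*Proof of Claim 5.4.* Each record can occupy only one position. So $X^y_I\subseteq X^{y'}$ means that $X^y$ and $X^{y'}$ agree on $I$.

Suppose the last common ancestor of $y$ and $y'$ has depth $i$. Below that ancestor, the two paths contain $2(K-i)$ nodes in total. At the position of any such node, one of the two datasets holds a token that the other lacks. Agreement on $I$ therefore requires all $2(K-i)$ independent positions to avoid $I$. This has probability at most $e^{-2\lambda(K-i)}$.

First consider the leaves $y'$ with $i=0$. Agreement with any of them requires the $K$ positions on the path to $y$ to avoid $I$. Together they contribute at most
$$\min\{e^{-\lambda K},\ \ell_0e^{-2\lambda K}\}\le16e^{-\gamma_0(\sigma)\varepsilon K}\le16e^{8\sigma}e^{-t}.$$

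A depth $i\ge1$ contributes only if $\ell_i>\ell_{i+1}$. There are at most $\log_2\ell_0\le3L$ such depths. For one of them, put $z=\varepsilon(K-i)\le u$. Since $\ell_i\ge2$, we have $\omega e^z>1$ and $\ell_i\le2\omega e^z$. This depth therefore contributes at most $2\omega e^{(1-2\sigma)z}$.

If $\sigma\ge1/2$, then $e^z>1/\omega$ bounds this contribution by
$$2\omega^{2\sigma}\le2(16L)^{2\sigma}e^{-2\sigma\Lambda}\le2(16L)^{2\sigma}e^{-t}.$$
If $\sigma<1/2$, then $t=\sigma u$ and $(1-\sigma)u\le\Lambda$. The contribution is then at most
$$32Le^{-\Lambda+(1-2\sigma)u}\le32Le^{-t}.$$
Summing over the depths proves the claim. ∎

**Corollary 5.5 (The exact exponent).** *Let $L$ and $t$ be as in Theorem 5.2. Consider any sequence of parameters with $L\to\infty$ and $\varepsilon(n-N)/L\to\infty$. Among $(\varepsilon,\delta)$-DP, $N$-accurate mechanisms for range $[\kappa]$, both of the following equal $e^{(1\pm o(1))t}L^{\pm O(1)}$:*

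- *the optimal expected query complexity for monotone functions;*
- *the optimal worst-case running time for arbitrary functions.*

*For real-valued functions and $\delta>0$, the same holds with $L=\Lambda$ and $t=\gamma(\sigma)\Lambda$.*

*Proof.* Since $t\ge\sigma L$, we have $\sigma\ln L=o(t)$. Theorem 5.2 therefore gives the lower bound. For real-valued functions, apply it with $\kappa\ge e^{2\Lambda}$.

For the upper bound, use the setting of Theorem 3.5 that attains the minimum defining $t$, with $\alpha=\beta=1/4$. For real-valued functions, use setting (a). By (1), the parameter $L$ of that theorem is at most $2L+O_\eta(1)$. Its exponent $\bar\gamma(\sigma)L$ equals $t+O_\eta(\sigma)=(1+o(1))t$.

A union bound over the queries shows that the mechanism is $N$-accurate with $\zeta=1/(12T)$. Letting $\eta$ tend to zero slowly completes the proof. ∎

## References

- [AAS26] M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477.
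- [BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
- [BLMS26] G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.
- [BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.
- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- [CLNSS24] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DVGM22] D. Desfontaines, J. Voss, B. Gipson, C. Mandayam. Differentially private partition selection. PoPETs 2022.
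- [FDY22] J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS 2022.
- [GKP95] D. Gordon, G. Kuperberg, O. Patashnik. New constructions for covering designs. J. Combinatorial Designs, 1995.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [KB80] R. Kaas, J. Buhrman. Mean, median and mode in binomial distributions. Statistica Neerlandica, 1980.
- [KKMN09] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW 2009.
- [LRSS25] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
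- [NSS95] M. Naor, L. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.
- [SS26] G. F. Steinke, T. Steinke. Privately estimating black-box statistics. COLT 2026; arXiv:2510.00322.
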